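# Double Machine Learning for Static Panel Data with Instrumental Variables below the $N^{-1/4}$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double machine learning (DML) for fixed-effects panels with an endogenous treatment is known to be asymptotically normal when a product of two nuisance errors is $o(N^{-1/2})$. We show that the time dimension can be used to weaken this requirement. Suitable weighting of the periods turns the bias into a product of three errors, the third of which concerns only the distribution of the covariates. The resulting limit theorem contains that of Baiardi, Clarke, Naghi and Polselli (2026). It lowers the common learning rate from $N^{-1/4}$ to $N^{-1/6}$, and in some stationary designs it needs no rate at all. For one instrument and bounded data we prove matching lower bounds. The two-error product can be beaten if and only if the differenced instrument does not have the second moments of serially uncorrelated noise with a time-invariant variance function. The three-error product cannot be beaten. We also find the smallest asymptotic variance that is attainable when the two-error condition fails.

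**Keywords:** double machine learning, higher-order orthogonality, instrumental variables, minimax bounds, panel data.

**JEL codes:** C14, C33, C36.

## 1. Introduction

Applied work with panel data often rests on an instrument that is credible only after adjustment for unit effects and many time-varying controls. Baiardi, Clarke, Naghi and Polselli (2026, henceforth BCNP) make this adjustment by first-differencing and machine learning. Their main result, Proposition 2, shows that the panel IV DML estimator is uniformly asymptotically normal when

$$\varepsilon_m\,\varepsilon_\eta=o(N^{-1/2}).\tag{1.1}$$

Here $\varepsilon_m$ is the error in the conditional mean of the instrument, and $\varepsilon_\eta$ is the total error in the three nuisance functions. Equally accurate learners must therefore converge faster than $N^{-1/4}$. This can fail when the controls are numerous or their effects are rough.

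This paper replaces (1.1) by

$$\varepsilon_m\,\varepsilon_\eta\,\varepsilon_x=o(N^{-1/2}),\tag{1.2}$$

where $\varepsilon_x$ is an error in learning a feature of the covariate distribution. The mechanism is specific to panels. The same nuisance function appears in every period, so a learner's mistake depends on the covariate value and not on the date. The variation in the instrument often does depend on dates, through persistence or changing volatility. Weights of both signs can then cancel the mistakes and retain identifying variation.

We make three contributions.

First, we prove uniform asymptotic normality and consistent variance estimation under (1.2), for any fixed number of instruments. Unit weights give $\varepsilon_x=1$ and return the theorem of BCNP. With stationary covariates there are known weights for which $\varepsilon_x=0$. Anderson–Rubin inference is valid under the same rate condition.

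Second, we determine exactly when the gain is available. Call the instrument *white* if its differenced errors have the second moments of serially uncorrelated noise with variance $v(X_t)$, for one function $v$. Around every regular design with one instrument, the minimax error with black-box learners is of order $N^{-1/2}+\varepsilon_m\varepsilon_\eta$ if the instrument is white. It is of order $N^{-1/2}+\varepsilon_m\varepsilon_\eta\varepsilon_x$ otherwise.

Third, under a homoskedasticity condition, we find the exact minimax variance when (1.2) holds and $\sqrt N\varepsilon_m\varepsilon_\eta\to\infty$. Explicit weights attain it.

The results bear on three literatures. The first studies the limits of DML (Chernozhukov et al., 2018). Balakrishnan, Kennedy and Wasserman (2023) introduced the black-box minimax framework that we use. In the cross-sectional partially linear model, Jin, Mackey and Syrgkanis (2025) show that the two-error product is optimal for binary treatments and, up to logarithms, for Gaussian ones. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) sharpen the rate when the learners' function classes are available, but the product of the two approximation errors remains. Our bound multiplies the whole product by $\varepsilon_x$.

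The second literature constructs higher-order corrections. Mackey, Syrgkanis and Zadik (2018) and Jin et al. (2025) rely on non-Gaussian noise that is independent of the covariates or has accurately known conditional moments. Our limit theorem allows Gaussian noise and assumes no independence. Chetverikov, Sørensen and Tsyvinski (2026) treat Lasso nuisances, and Bonhomme et al. (2026) build orthogonal moments from independent copies of the data. One version of our estimator uses a U-statistic correction of the kind due to Robins et al. (2008). In their work a singular kernel must be truncated, and smoothness controls the truncation bias. Our weights remove the singular part, so nothing is truncated.

The third literature identifies effects from second moments. Griliches and Hausman (1986) contrast differences of unequal length to remove measurement error. Rigobon (2003), Lewbel (2012) and Tchetgen Tchetgen, Sun and Walter (2021) use heteroskedasticity. Our pair weights apply these ideas to the errors of a learner.

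The closest papers are BCNP and its predecessor for exogenous treatments, Clarke and Polselli (2023). Ma (2023) and Meng (2026) establish weak-instrument-robust DML inference, the latter with clustered data. All four work with second-order remainders.

Section 2 gives the model. Section 3 presents the estimator and its limit theory, and Section 4 proves optimality. Section 5 works through an example, and Section 6 concludes. Proofs are in the Appendix.

## 2. Econometric Framework for Panel IV

### 2.1 Notation

We observe $N$ independent and identically distributed units over a fixed number $T\ge2$ of periods. Subscripts $i,j$ index units and are usually dropped, while $s,t$ index dates. A unit has outcomes $Y\in\mathbb R^T$, treatments $D\in\mathbb R^T$, instruments $Z\in\mathbb R^{T\times d}$ and a covariate history $X=(X_1,\dots,X_T)$. The number $d$ is fixed. In Section 3 the dimension of $X_t$ may grow with $N$.

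We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_q$ for its $L_q(P)$ norm. Expectations of learned functions hold the training data fixed. The within projection is $Q=I-\mathbf 1\mathbf 1'/T$, and $A^+$ is the Moore–Penrose inverse of $A$. For a function $v$, put

$$\Lambda_v=\operatorname{diag}\{v(X_1),\dots,v(X_T)\}.$$

The constants $c,C>0$ are fixed. The constants $c',C'>0$ depend only on fixed quantities and may change between lines.

### 2.2 Model and Assumptions

The model of BCNP is

$$
\begin{aligned}
Y_t&=\{D_t-r_0(X_t)\}\theta_0+l_0(X_t)+\xi^Y+U_t,\\
D_t&=V_t'\pi_0+r_0(X_t)+\xi^D+R_t,\\
Z_t&=m_0(X_t)+\xi^Z+V_t,
\end{aligned}
$$

where the $\xi$'s are fixed effects. The target is $\mathbf b_0=(\theta_0,\pi_0')'$. Stack the periods, and let a tilde denote premultiplication by a fixed matrix $L$ with $L\mathbf 1=0$. Then

$$
\tilde Y=(\tilde D-\tilde r_0)\theta_0+\tilde l_0+\tilde U,\qquad
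\tilde D=\tilde V\pi_0+\tilde r_0+\tilde R,\qquad
\tilde Z=\tilde m_0+\tilde V.\tag{2.1}
$$

The data are $W=(\tilde Y,\tilde D,\tilde Z,X)$, and the nuisance is $\eta_0=(\tilde l_0,\tilde r_0,\tilde m_0)$. We work under either of two assumptions.

**Assumption 1 (Pairwise exogeneity).** The rows of $L$ are indexed by a set $\mathcal E$ of pairs $\tau=(s,t)$ of distinct dates, and $\tilde Y_\tau=Y_t-Y_s$. With $X_\tau=(X_s,X_t)$,

$$\mathbb E[\tilde V_\tau\mid X_\tau]=0,\qquad \mathbb E[(\tilde U_\tau,\tilde R_\tau)\mid \tilde Z_\tau,X_\tau]=0\qquad(\tau\in\mathcal E).$$

When $\mathcal E$ consists of adjacent dates, these are the moment restrictions of BCNP.

**Assumption 2 (Strict exogeneity and overlap).** Here $L=Q$, $\mathbb E[\tilde V\mid X]=0$ and $\mathbb E[(\tilde U,\tilde R)\mid\tilde Z,X]=0$. For a known probability measure $\mu$, the history $X$ has a density $p$ with respect to the product measure $\mu^T$, and $c\le p\le C$. Each equation may also contain additive period effects. These are absorbed in $\eta_0$, whose columns belong to

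$$\mathcal F=\big\{x\mapsto Q\,(a(x_t)+\lambda_t)_{t\le T}:\ a\in L_2(\mu),\ \lambda\in\mathbb R^T\big\}.$$

**Definition 1 (White instrument).** Under Assumption 2 with $d=1$, let $\Sigma(X)=\mathbb E[\tilde V\tilde V'\mid X]$. The instrument is *white* if $\Sigma=Q\Lambda_vQ$ almost surely for some $v\in L_2(\mu)$.

**Remark 1.** Equivalently, $\mathbb E[(V_t-V_s)^2\mid X]=v(X_s)+v(X_t)$ for all $s\ne t$. If $V$ is independent of $X$, this forces all differences to have the same variance. For $T\ge3$, whiteness then fails for a random walk, for an AR(1) with a nonzero coefficient, and for uncorrelated errors whose variance changes over time.

## 3. Estimation and Inference

### 3.1 Balanced Panel IV DML Estimator

Split the units into a fixed number $K\ge2$ of folds of size $n=N/K$. For each fold, use the other folds to obtain a learner $\hat\eta=(\hat l,\hat r,\hat m)$, a weight matrix $\hat A(x)$ and a kernel $\hat H(x,y)$. Form the residuals

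$$\hat E=(\hat Y,\hat D,\hat V)=(\tilde Y,\tilde D,\tilde Z)-\hat\eta(X).$$

Let the $d\times(d+2)$ matrix $\hat M=(\hat M_Y,\hat M_D,\hat M_V)$ be the average over folds of

$$\frac1n\sum_i\hat V_i'\hat A(X_i)\hat E_i-\frac1{n(n-1)}\sum_{i\ne j}\hat V_i'\hat H(X_i,X_j)\hat E_j,\tag{3.1}$$

where the sums run over the fold. The estimator $\hat{\mathbf b}=(\hat\theta,\hat\pi')'$ is

$$\hat\pi=\hat M_V^{-1}\hat M_D,\qquad \hat\theta=\frac{\hat\pi'\hat M_Y}{\hat\pi'\hat M_D}.\tag{3.2}$$

Fix $q_1,q_2,q_3\in[2,\infty]$ with $1/q_1+1/q_2+1/q_3\le1$, and put

$$\varepsilon_m=\|\hat m-\tilde m_0\|_{q_1},\qquad \varepsilon_\eta=\|\hat\eta-\eta_0\|_{q_2}.$$

The estimator has two versions. The first needs at most one extra regression. The second attains the bounds of Section 4.

**Definition 2 (Version I: pair weights).** Under Assumption 1, row $\tau$ of $\hat\eta$ is a function of $X_\tau$, the same function for every $\tau$. Take $\hat A=\operatorname{diag}\{\hat w_\tau(X_\tau)\}$ and $\hat H=0$. With $\sigma$ uniform on $\mathcal E$ and independent of the data, set

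$$\varepsilon_x=\big\|\mathbb E[\hat w_\sigma(X_\sigma)\mid X_\sigma]\big\|_{q_3}.$$

To construct the weights, give each pair a label $\ell_\tau$, such as its length or its date. Pool the pairs, regress the label on $X_\tau$ to obtain $\hat e$, and put $\hat w_\tau=\ell_\tau-\hat e(X_\tau)$. Then $\varepsilon_x$ is the error of this regression.

**Definition 3 (Version II: matrix weights).** A bounded $T\times T$ matrix function $A=QAQ$ is *balanced* for a density $p$ if

$$\int\operatorname{tr}(A\Lambda_\phi)\,p\,d\mu^T=0\quad\text{for every }\phi\in L_1(\mu).\tag{3.3}$$

Under Assumption 2, let the columns of $\hat\eta$ lie in $\mathcal F$. Let $\hat p$ be a density with $c\le\hat p\le C$, let $\hat A$ be balanced for $\hat p$, and set $\varepsilon_x=\|\hat p/p-1\|_{q_3}$. Write $G=\hat A\hat p$ and

$$k(u_1,u_2)=\sum_{s\ne t}\int G_{st}(x)\big|_{x_s=u_1,\ x_t=u_2}\,d\mu^{T-2},$$

where the remaining coordinates are integrated out. Let $k^c$ be $k$ centred in each argument under $\mu$. Let $\Xi(x,y)$ have entries $k^c(x_s,y_t)/(T-1)^2$. The kernel is

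$$\hat H(x,y)=\frac{\Xi(x,y)+G(x)+G(y)-\int G\,d\mu^T}{\hat p(x)\,\hat p(y)}.\tag{3.4}$$

Balanced matrices are constructed in Section 4.1.

Let $\Theta$ have columns $(1,-\theta_0,0')'$ and $(0,1,-\pi_0')'$. Thus $\hat E\Theta$ contains the structural and first-stage residuals at the true parameter.

**Proposition 1 (Third-order bias of the score).** *Suppose that $\tilde Y,\tilde D,\tilde Z,\hat\eta$ are square integrable, $|\mathbf b_0|\le C$ and $\|\hat A\|_\infty\le C$. In either version, for $i\ne j$,*

$$\Big|\mathbb E\big[\hat V_i'\hat A(X_i)\hat E_i-\hat V_i'\hat H(X_i,X_j)\hat E_j\big]\Theta\Big|\le C'\varepsilon_m\varepsilon_\eta\varepsilon_x .$$

For the main result, let $\delta_N,\Delta_N\to0$ and fix $q\in(4,\infty)$. For each law, let $A_*$ and $\eta_*$ be nonrandom functions that serve as the limits of $\hat A$ and $\hat\eta$. In Version II we require $\eta_*=\eta_0$. In Version I the limit $\eta_*$ may be wrong. Write

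$$E_*=(Y_*,D_*,V_*)=(\tilde Y,\tilde D,\tilde Z)-\eta_*,\qquad (U_*,R_*)=E_*\Theta,\qquad J=\mathbb E[V_*'A_*V_*].$$

**Proposition 2 (Asymptotic distribution).** *Suppose that every $P\in\mathcal P_N$ satisfies the following conditions.*

*(a) Model (2.1) holds with $|\mathbf b_0|\le C$, under Assumption 1 for Version I or Assumption 2 for Version II.*

*(b) $\|(\tilde Y,\tilde D,\tilde Z)\|_q+\|\eta_*\|_q+\|A_*\|_\infty\le C$.*

*(c) The singular values of $J$ and the number $|\pi_0'J\pi_0|$ are at least $c$.*

*(d) The joint covariance matrix of $V_*'A_*U_*$ and $V_*'A_*R_*$ has eigenvalues at least $c$.*

*(e) For each fold, with probability at least $1-\Delta_N$,*

$$\|\hat\eta\|_q+\|\hat A\|_\infty\le C,\qquad \|\hat\eta-\eta_*\|_2+\|\hat A-A_*\|_2\le\delta_N,\qquad \varepsilon_m\varepsilon_\eta\varepsilon_x\le\delta_NN^{-1/2}.$$

*Then, uniformly over $\mathcal P_N$,*

$$\sqrt N(\hat{\mathbf b}-\mathbf b_0)=\frac1{\sqrt N}\sum_{i=1}^N(\varphi_i-\mathbb E\varphi)+o_P(1),\qquad
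\varphi=\begin{pmatrix}\pi_0'V_*'A_*U_*/\pi_0'J\pi_0\\ J^{-1}V_*'A_*R_*\end{pmatrix}.$$

*Let $\hat\Psi$ be the sample covariance matrix of the $\varphi_i$, computed with $(\hat\eta,\hat A,\hat{\mathbf b},\hat M_V)$ in place of $(\eta_*,A_*,\mathbf b_0,J)$. Then $\hat\Psi-\operatorname{Var}(\varphi)=o_P(1)$ and $\hat\Psi^{-1/2}\sqrt N(\hat{\mathbf b}-\mathbf b_0)\rightsquigarrow N(0,I)$, again uniformly.*

**Remark 2 (The theorem of BCNP).** Take adjacent pairs, $\hat w\equiv1$, $\eta_*=\eta_0$ and $(q_1,q_2,q_3)=(2,2,\infty)$. Then (3.2) is their estimator, (c) is their relevance condition, and $\varepsilon_x=1$, so (e) is their rate condition. Condition (d) makes explicit the nondegeneracy used to standardize the limit.

**Remark 3 (Rates).** With $q_1=q_2=q_3=3$, it suffices that all three errors are $o(N^{-1/6})$. One may instead keep the $L_2$ errors of BCNP and measure $\varepsilon_x$ in the supremum norm. If that error is $O_P(N^{-1/2})$, the product condition holds for any $L_2$-consistent $\hat\eta$.

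**Remark 4 (No rate condition).** Suppose that $X_\tau$ has the same law for all $\tau\in\mathcal E$. This holds for adjacent pairs if the covariates are stationary, and for all pairs if they are exchangeable. Then $\sigma$ is independent of $X_\sigma$, so constant weights with $\sum_\tau w_\tau=0$ give $\varepsilon_x=0$. The learners need only converge to some limit, and $\eta_0$ need not be smooth or sparse. For every limit $\eta_*$,

$$J=\sum_\tau w_\tau\,\mathbb E[\tilde V_\tau\tilde V_\tau'].$$

When $d=1$, such weights can be chosen with $J\ne0$ whenever two of the differences have unequal variances.

### 3.2 Inference under Weak Identification

Condition (c) can fail because $\pi_0$ is small. It can also fail because balancing leaves little identifying variation. A statistic in the style of Anderson and Rubin (1949) handles both cases. Let $\hat\Upsilon(\theta)$ be the sample covariance matrix of $\hat V_i'\hat A(X_i)(\hat Y_i-\theta\hat D_i)$, and define

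$$\mathrm{AR}(\theta)=N(\hat M_Y-\theta\hat M_D)'\,\hat\Upsilon(\theta)^{-1}(\hat M_Y-\theta\hat M_D).$$

**Proposition 3 (Anderson–Rubin inference).** *Under conditions (a), (b), (d) and (e), $\mathrm{AR}(\theta_0)\rightsquigarrow\chi^2_d$ uniformly over $\mathcal P_N$.*

Confidence sets obtained by inverting this test therefore have correct asymptotic coverage under (1.2). This remains true for an irrelevant or white instrument, although the sets may then be unbounded.

## 4. Optimality

This section concerns one instrument and a fixed reference law $P_0$, with covariate density $p_0$.

**Assumption 3 (Regular design).** The law $P_0$ satisfies (2.1) and Assumption 2, with $d=1$, $\pi_0\ne0$ and $\mu$ atomless. The variables $\tilde Y,\tilde D,\tilde Z$ are bounded. Moreover, $\Sigma(X)\succeq cQ$ and

$$\operatorname{Var}\{(\tilde U',\tilde R')'\mid\tilde Z,X\}\succeq c\operatorname{diag}(Q,Q).$$

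### 4.1 Optimal Weights

Let $\Omega(X)=\mathbb E[\tilde U\tilde U'\mid X]$. Under Assumption 3, after enlarging $C$ if necessary,

$$cQ\preceq\Sigma\preceq CQ,\qquad cQ\preceq\Omega\preceq CQ,\qquad c\le p\le C,\tag{4.1}$$

with $p=p_0$. For any triple $(\Sigma,\Omega,p)$ satisfying (4.1), define

$$\mathcal I(v)=\int\operatorname{tr}\{\Sigma^+(\Sigma-\Lambda_v)\,\Omega^+(\Sigma-\Lambda_v)\}\,p\,d\mu^T .$$

**Proposition 4 (Balanced weights).** *Under (4.1), the following hold.*

*(i) $\mathcal I$ has a unique minimizer $v^\circ$ in $L_2(\mu)$, and $\|v^\circ\|_\infty\le C'$. The minimum $\mathcal I^\circ$ is zero if and only if the instrument is white.*

*(ii) The matrix $A^\circ=\Sigma^+(\Sigma-\Lambda_{v^\circ})\Omega^+$ is balanced for $p$, and*

$$\mathbb E\operatorname{tr}(A^\circ\Sigma)=\mathbb E\operatorname{tr}(A^{\circ\prime}\Sigma A^\circ\Omega)=\mathcal I^\circ .$$

*(iii) If another triple satisfies (4.1) and lies within $\delta$ of $(\Sigma,\Omega,p)$ in $L_2(\mu^T)$, its weight matrix lies within $C'\sqrt\delta$ of $A^\circ$ in $L_2(\mu^T)$.*

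**Remark 5 (A feasible estimator).** Compute $\hat A$ from training-sample estimates $(\hat\Sigma,\hat\Omega,\hat p)$ that obey (4.1). It is exactly balanced for $\hat p$. It converges to $A^\circ$ if the estimates are consistent, at any rate. Suppose that Assumption 3 holds and the instrument is not white. Then condition (c) holds because $J=\mathcal I^\circ>0$. Condition (d) holds because the eigenvalues there are at least $c\,\mathbb E|A^{\circ\prime}\tilde V|^2\ge c\,\mathcal I^\circ/C$. Proposition 2 is therefore available at every regular design that is not white.

### 4.2 Minimax Bounds

Following Balakrishnan et al. (2023), regard $P_0$ as a pilot fit that the analyst knows. The truth is any law compatible with the pilot's error bounds.

Let $\mathcal N$ be the set of laws $P$ of $W$ that satisfy (2.1) and the moment restrictions of Assumption 2, with their own parameters $\theta_P,\pi_P$ and with the columns of $\eta_P$ in $\mathcal F$, and for which

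$$\|\tilde m_P-\tilde m_0\|_{q_1}\le\rho_m,\quad \|\eta_P-\eta_0\|_{q_2}\le\rho_\eta,\quad \Big\|\frac{p_P}{p_0}-1\Big\|_{q_3}\le\rho_x,\quad \Big\|\frac{dP}{dP_0}-1\Big\|_\infty\le\rho_0 .$$

The norms are taken under $P_0$. The last bound only localizes the problem, and $\rho_0$ may be a small constant.

**Proposition 5 (Minimax rate and variance).** *Under Assumption 3 there is $c_0>0$ such that the following hold whenever $0\le\rho_m\le\rho_\eta$, $\rho_x\ge0$ and $\max(N^{-1/2},\rho_\eta,\rho_x)\le\rho_0\le c_0$. The infima are over all estimators.*

*(i) With constants that depend only on $P_0$,*

$$
\inf_{\hat\theta}\sup_{P\in\mathcal N}\mathbb E_P|\hat\theta-\theta_P|\asymp
\begin{cases}
N^{-1/2}+\rho_m\rho_\eta&\text{if the instrument is white under }P_0,\\
N^{-1/2}+\rho_m\rho_\eta\rho_x&\text{otherwise.}
\end{cases}
$$

*(ii) Suppose that under $P_0$ the instrument is not white, and that for some constant $\gamma$,*

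$$\mathbb E[\tilde U\tilde U'\mid\tilde Z,X]=\Omega(X),\qquad \mathbb E[\tilde R\tilde U'\mid\tilde Z,X]=\gamma\,\Omega(X).$$

*If $\rho_0\to0$, $\sqrt N\rho_m\rho_\eta\to\infty$ and $\sqrt N\rho_m\rho_\eta\rho_x\to0$, then for every $z>0$,*

$$\inf_{\hat\theta}\sup_{P\in\mathcal N}P\big(\sqrt N|\hat\theta-\theta_P|>z\big)\longrightarrow 2\Phi\big(-z|\pi_0|\sqrt{\mathcal I^\circ}\big),$$

*where $\Phi$ is the standard normal distribution function. Version II with weights $A^\circ$ attains this limit.*

**Remark 6.** For a white instrument, the two-error product is unavoidable even if the covariate law is known, since $\rho_x=0$ is allowed. The condition on the instrument is thus necessary for any improvement in this framework.

**Remark 7 (The cost of slow learners).** Part (ii) says that the minimax variance is $1/(\pi_0^2\mathcal I^\circ)$. With known nuisance functions, the generalized least squares weights $\Omega^+$ give variance $1/\{\pi_0^2\mathcal I(0)\}$. These weights have positive trace and so are not balanced. Hence $\mathcal I^\circ<\mathcal I(0)$, and slow learning has a strictly positive cost in variance.

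## 5. An Analytical Illustration

Let $d=1$ and $T\ge3$, and let the covariates be exchangeable over time. Let $V$ be a Gaussian random walk with unit-variance increments, a simple model for an instrument built from accumulating stocks. Let the $(U_t,R_t)$ be i.i.d. nondegenerate Gaussian vectors with $\operatorname{Var}(U_t)=1$. Suppose that $X$, $V$ and $(U,R)$ are independent.

Use Version I with all pairs $s<t$ and the weights

$$w_{(s,t)}=2/T-1\{t=s+1\}.$$

They sum to zero, so $\varepsilon_x=0$ by Remark 4.

Let $\nabla$ be the first-difference matrix. With consistent learners the limiting score is $V'AU$, where $A=2Q-\nabla'\nabla$. The estimator of BCNP has $A=\nabla'\nabla$, and unit weights on all pairs give $A=TQ$. In each case $\hat\theta$ has asymptotic variance $\operatorname{tr}(A\Sigma A)/\{\pi_0\operatorname{tr}(A\Sigma)\}^2$. Here

$$\Sigma=(\nabla'\nabla)^+,\qquad \operatorname{tr}\Sigma=(T^2-1)/6,\qquad \operatorname{tr}(\nabla'\nabla)=2(T-1).$$

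Substitution gives the following comparison.

| Estimator | Rate condition | $\pi_0^2\times$ asymptotic variance |
|---|---|---|
| First differences (BCNP) | $\varepsilon_m\varepsilon_\eta=o(N^{-1/2})$ | $2/(T-1)$ |
| All pairs, unit weights | $\varepsilon_m\varepsilon_\eta=o(N^{-1/2})$ | $6/\{(T-1)(T+1)\}$ |
| All pairs, weights $w$ | none | $6/\{(T-1)(T-2)\}$ |

For $T\ge6$, the last estimator has a smaller variance than that of BCNP and needs no rate condition. Its variance exceeds that of the second estimator by the factor $(T+1)/(T-2)$, which tends to one as $T$ grows.

## 6. Conclusion

In regular designs with one instrument, the product condition behind panel IV DML is binding exactly when the instrument is white. Otherwise the bias can be reduced to a product of three errors, and no further.

The results have limits. At least one of the three errors must be controlled in a norm stronger than $L_2$. The nuisance functions must be common to all periods, apart from the additive period effects allowed in Version II. That version also needs a density for the covariate history, which Version I avoids. The lower bounds are proved for one instrument and bounded data. We have not studied finite-sample performance.

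## Appendix A. Proofs

### A.1 Proof of Proposition 1

We have $\hat V=\tilde V+(\tilde m_0-\hat m)$ and $\hat E\Theta=(\tilde U,\tilde R)+(\eta_0-\hat\eta)\Theta$. Fix a column $f$ of $\tilde m_0-\hat m$ and a column $g$ of $(\eta_0-\hat\eta)\Theta$. Then $\|f\|_{q_1}\le\varepsilon_m$ and $\|g\|_{q_2}\le C'\varepsilon_\eta$.

By the conditional moment restrictions and independence across units, every term containing $\tilde V$, $\tilde U$ or $\tilde R$ has mean zero. In Version I this uses the fact that $\hat A$ is diagonal and its entry $\tau$ depends only on $X_\tau$. The corresponding entry of the bias is therefore

$$\mathsf{bias}=\mathbb E[f(X_i)'\hat A(X_i)g(X_i)]-\mathbb E[f(X_i)'\hat H(X_i,X_j)g(X_j)].$$

**Version I.** Here $f_\tau=a(X_\tau)$ and $g_\tau=b(X_\tau)$ for functions $a,b$ that do not depend on $\tau$. Hence

$$\mathsf{bias}=|\mathcal E|\;\mathbb E\big[\mathbb E\{\hat w_\sigma(X_\sigma)\mid X_\sigma\}\,a(X_\sigma)\,b(X_\sigma)\big],$$

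and Hölder's inequality gives the bound.

**Version II.** Since $f,g\in\mathcal F$, we can write

$$f(x)=Q(a(x_t))_t+\bar f,\qquad g(x)=Q(b(x_t))_t+\bar g,$$

where $\int a\,d\mu=\int b\,d\mu=0$, $\bar f=\int f\,d\mu^T$ and $\bar g=\int g\,d\mu^T$. Use $G=QGQ$ and separate the diagonal entries of $G$ from the others:

$$\int(f-\bar f)'G(g-\bar g)\,d\mu^T=\int\operatorname{tr}(G\Lambda_{ab})\,d\mu^T+\iint k(u_1,u_2)\,a(u_1)b(u_2)\,d\mu\,d\mu .$$

The first term on the right vanishes by (3.3). In the second, $k$ can be replaced by $k^c$, because $a$ and $b$ are centred.

Integrating $f_s(x)$ over all coordinates other than $x_s$ gives $(1-1/T)a(x_s)+\bar f_s$, and likewise for $g_t$. The kernel $k^c$ annihilates the constants. Summing over the $T^2$ pairs $(s,t)$ yields

$$\iint f(x)'\Xi(x,y)g(y)\,d\mu^Td\mu^T=\iint k^c(u_1,u_2)\,a(u_1)b(u_2)\,d\mu\,d\mu=\int(f-\bar f)'G(g-\bar g)\,d\mu^T .$$

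Add $\bar f'\int Gg+(\int f'G)\bar g-\bar f'(\int G)\bar g$ to the two ends of this identity. By (3.4),

$$\iint f(x)'\hat H(x,y)g(y)\,\hat p(x)\hat p(y)\,d\mu^Td\mu^T=\int f'\hat Ag\,\hat p\,d\mu^T .$$

Thus the bias would be zero if $X$ had density $\hat p$. With $\zeta_i=\hat p(X_i)/p(X_i)-1$, it follows that

$$\mathsf{bias}=\mathbb E\big[(\zeta_i+\zeta_j+\zeta_i\zeta_j)f(X_i)'\hat H(X_i,X_j)g(X_j)\big]-\mathbb E\big[\zeta_i\,f(X_i)'\hat A(X_i)g(X_i)\big].$$

The functions $\zeta_i$, $\hat A$ and $\hat H$ are bounded by $C'$. Hölder's inequality on the product space completes the proof. ∎

### A.2 Proofs of Propositions 2 and 3

**Preliminaries.** It suffices to argue along an arbitrary sequence $P_N\in\mathcal P_N$. In Steps 1 and 2 we fix a fold and condition on training data for which (e) holds. The conclusions then hold unconditionally, because $K$ is fixed and $\Delta_N\to0$. Put $B=V_*'A_*E_*$ and $\hat B=\hat V'\hat A\hat E$. By (b), $\|B\|_{q/2}\le C'$.

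**Step 1: The single sum.** We have

$$|\hat B-B|\le|\hat A|\,|\hat\eta-\eta_*|\,(|\hat E|+|E_*|)+|\hat A-A_*|\,|E_*|^2 .$$

Hölder's inequality gives

$$\|\hat B-B\|_2\le C'\|\hat\eta-\eta_*\|_4+C'\|\hat A-A_*\|_{2q/(q-4)}=o(1).$$

The last step interpolates between the $L_2$ bounds and the $L_q$ and $L_\infty$ bounds in (b) and (e). Hence $\mathbb E\hat B=\mathbb EB+o(1)$. By Chebyshev's inequality,

$$\frac1n\sum_i(\hat B_i-\mathbb E\hat B)=\frac1n\sum_i(B_i-\mathbb EB)+o_P(N^{-1/2}).$$

**Step 2: The double sum.** This term occurs only in Version II, where $\eta_*=\eta_0$. Let $\kappa(W_i,W_j)$ be an entry of $\hat V_i'\hat H(X_i,X_j)\hat E_j$, symmetrized in $i$ and $j$. Since $\hat H$ is bounded, $\|\kappa\|_2\le C'$. Since $\mathbb E[\hat E\mid X]=\eta_0-\hat\eta$, we also have $\|\mathbb E[\kappa\mid W_i]\|_2\le C'\delta_N$.

The U-statistic therefore has mean $O(\delta_N)$. Its variance is at most

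$$\frac4n\|\mathbb E[\kappa\mid W_i]\|_2^2+\frac2{n(n-1)}\|\kappa\|_2^2=o(N^{-1}).$$

**Step 3: Linearization.** Steps 1 and 2 give $\hat M=\mathbb EB+o_P(1)$, so $\hat M_V=J+o_P(1)$. By Proposition 1 and (e), the conditional mean of (3.1), multiplied by $\Theta$, is $o(N^{-1/2})$. Consequently

$$\sqrt N\,\hat M\Theta=\frac1{\sqrt N}\sum_{i=1}^N(B_i-\mathbb EB)\Theta+o_P(1).\tag{A.1}$$

The columns of $\hat M\Theta$ are $\hat M_Y-\theta_0\hat M_D$ and $\hat M_D-\hat M_V\pi_0$. Those of $B\Theta$ are $V_*'A_*U_*$ and $V_*'A_*R_*$. By (3.2),

$$\hat\pi-\pi_0=\hat M_V^{-1}(\hat M_D-\hat M_V\pi_0),\qquad \hat\theta-\theta_0=\frac{\hat\pi'(\hat M_Y-\theta_0\hat M_D)}{\hat\pi'\hat M_D}.$$

Under (c), these identities and (A.1) give $\hat\pi=\pi_0+o_P(1)$ and $\hat\pi'\hat M_D=\pi_0'J\pi_0+o_P(1)$. The stated expansion follows.

**Step 4: Normality and standard errors.** Since $q/2>2$ and (d) holds, Lyapunov's theorem applies to the sum in (A.1). By (a)–(c), the linear map from the entries of $B\Theta$ to $\varphi$ has full row rank, with singular values bounded above and away from zero. Thus $\operatorname{Var}(\varphi)$ has eigenvalues bounded above and away from zero, and the standardized sum of the $\varphi_i$ is asymptotically $N(0,I)$.

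Step 1 and Markov's inequality give $N^{-1}\sum_i|\hat B_i-B_i|^2=o_P(1)$. Products of two entries of $B$ are bounded in $L_{q/4}$, with $q/4>1$, so they obey the weak law of large numbers. By the Cauchy–Schwarz inequality, the sample covariance matrix of the entries of $\hat B_i$ is within $o_P(1)$ of the covariance matrix of the entries of $B$.

The estimated $\varphi_i$ are linear functions of $\hat B_i$ with consistently estimated coefficients. Hence $\hat\Psi=\operatorname{Var}(\varphi)+o_P(1)$, which proves Proposition 2.

Condition (c) was not used for (A.1), for its normal limit, or for the sample covariance of the $\hat B_i$. These three facts and (d) prove Proposition 3. ∎

### A.3 Proof of Proposition 4

**Step 1: Existence.** The integrand of $\mathcal I(v)$ equals $|(\Sigma^+)^{1/2}(\Sigma-\Lambda_v)(\Omega^+)^{1/2}|^2$. By (4.1), it lies between positive constant multiples of $|\Sigma-Q\Lambda_vQ|^2$. So $\mathcal I$ is a continuous quadratic functional on $L_2(\mu)$. Since $\operatorname{tr}(Q\Lambda_vQ)=(1-1/T)\sum_tv(x_t)$, its quadratic part is at least

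$$c'\int|Q\Lambda_vQ|^2\,d\mu^T\ \ge\ c'\int\Big(\sum_tv(x_t)\Big)^2d\mu^T\ \ge\ c'\|v\|_{L_2(\mu)}^2 .$$

A unique minimizer therefore exists, and

$$\mathcal I(v)-\mathcal I^\circ\ge c'\|v-v^\circ\|^2_{L_2(\mu)}.\tag{A.2}$$

Taking $v=0$ gives $\|v^\circ\|_{L_2(\mu)}\le C'$. The minimum is zero exactly when $\Sigma=Q\Lambda_vQ$ for some $v$.

**Step 2: Boundedness and balance.** The first-order condition is (3.3) for $A^\circ$ and all $\phi\in L_2(\mu)$. Since $A^\circ=\Omega^+-\Sigma^+\Lambda_{v^\circ}\Omega^+$,

$$A^\circ_{tt}=\Omega^+_{tt}-\Sigma^+_{tt}\Omega^+_{tt}\,v^\circ(x_t)-\sum_{s\ne t}\Sigma^+_{ts}\Omega^+_{st}\,v^\circ(x_s).$$

The first-order condition says that $\sum_t\int(A^\circ_{tt}\,p)|_{x_t=u}\,d\mu^{T-1}=0$ for almost every $u$. In this equation the coefficient of $-v^\circ(u)$ is at least $c'$, because $\Sigma^+_{tt},\Omega^+_{tt}\ge(1-1/T)/C$. The other terms are bounded by $C'(1+\int|v^\circ|\,d\mu)$.

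Hence $v^\circ$ and $A^\circ$ are bounded by $C'$, and (3.3) extends to all $\phi\in L_1(\mu)$. Also $A^\circ=QA^\circ Q$, so $A^\circ$ is balanced.

Taking $\phi=v^\circ$ gives

$$\mathbb E\operatorname{tr}(A^\circ\Sigma)=\mathbb E\operatorname{tr}\{A^\circ(\Sigma-\Lambda_{v^\circ})\}=\mathcal I^\circ .$$

The other identity in (ii) follows from $\Sigma^+\Sigma\Sigma^+=\Sigma^+$ and $\Omega^+\Omega\Omega^+=\Omega^+$.

**Step 3: Continuity.** The Moore–Penrose inverse is Lipschitz on the matrices allowed by (4.1). The criteria of the two triples therefore differ by at most $C'\delta$, uniformly over any fixed supremum-norm ball. Both minimizers lie in such a ball. If $\hat v$ is the second minimizer, then $\mathcal I(\hat v)-\mathcal I^\circ\le C'\delta$. By (A.2), $\|\hat v-v^\circ\|_{L_2(\mu)}\le C'\sqrt\delta$. Part (iii) follows from the formula for $A^\circ$ and the boundedness of its factors. ∎

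### A.4 Proof of Proposition 5

**Preliminaries.** Write $U,R,V$ for the residuals $\tilde U,\tilde R,\tilde V$ of $P_0$, regarded as fixed functions of $W$. Write $\mathbb E_0$ for expectation under $P_0$. Constants may depend on $P_0$, and we take $c_0\le1/2$. The lower bounds use mixtures over random signs, a device employed for related functionals by Robins et al. (2009) and Balakrishnan et al. (2023).

**Step 1: Upper bounds.** For $P\in\mathcal N$, means and conditional means of bounded variables are within $O(\rho_0)$ of their values under $P_0$. With $V_P=\tilde Z-\tilde m_P$,

$$\pi_P=\frac{\mathbb E_P[V_P'\tilde D]}{\mathbb E_P|V_P|^2},\qquad \theta_P=\frac{\mathbb E_P[V_P'\tilde Y]}{\mathbb E_P[V_P'\tilde D]}.$$

For small $c_0$, it follows that $|\pi_P-\pi_0|+|\theta_P-\theta_0|\le C'\rho_0\le1$.

Compute (3.1) on the whole sample with the nonrandom learners $\hat\eta=\eta_0$ and $\hat p=p_0$. If the instrument is not white, use Version II with $\hat A=A^\circ$. Proposition 1, applied under $P$, bounds the mean of $\hat M_Y-\theta_P\hat M_D$ by $C'\rho_m\rho_\eta\rho_x$. If it is white, use $\hat A=Q$ and $\hat H=0$. The first display of Section A.1 then bounds the mean by $C'\rho_m\rho_\eta$.

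In both cases the summands are bounded, so the entries of $\hat M$ have variance $O(1/N)$. Moreover,

$$\mathbb E_P\hat M_D=\pi_0\,\mathbb E_0\operatorname{tr}(\hat A\Sigma)+O(\rho_0),$$

and the leading term is a nonzero constant. For small $c_0$, we thus have $|\hat M_D|\ge c'$ outside an event of probability $O(1/N)$. Truncating $\hat M_Y/\hat M_D$ to $[\theta_0-1,\theta_0+1]$ gives the upper bounds in (i).

For (ii), take any sequence $P_N\in\mathcal N$. Apply Proposition 2 with $\eta_*=\eta_{P_N}$ and $A_*=A^\circ$. Its proof covers a single fold when the learners are nonrandom. Because $\rho_0\to0$, all relevant moments converge to those under $P_0$. Conditions (c) and (d) follow from Remark 5, and (e) follows from the assumed rates. By Proposition 4(ii), the limiting variance is

$$\frac{\mathbb E_0(V'A^\circ U)^2}{(\pi_0\mathcal I^\circ)^2}=\frac1{\pi_0^2\,\mathcal I^\circ}.$$

This proves the upper bound in (ii).

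**Step 2: A family of alternatives.** There are a bounded vector $S=S(W)$ with $S=QS$ and a constant $\gamma$ such that

$$\mathbb E_0[S\mid V,X]=0,\qquad \mathbb E_0[US'\mid V,X]=Q,\qquad \mathbb E_0[RS'\mid V,X]=\gamma Q.\tag{A.3}$$

For part (i), put $\omega=(U',R')'$, let $S$ be the first $T$ coordinates of $\operatorname{Var}_0(\omega\mid V,X)^+\omega$, and take $\gamma=0$. For part (ii), take $S=\Omega^+U$.

Choose two measurable functions from the covariate space to $\{-1,1\}$. Let $\alpha,\beta\in\{-1,1\}^T$ be their values at $X_1,\dots,X_T$. Write $\Lambda=\Lambda_{v^\circ}$. For real numbers $h,a_1,\dots,a_4$, define

$$F=\big(1+a_4\,\beta'\Sigma\alpha\big)\big(1+a_1\,\alpha'\Sigma^+V\big)\big(1+S'\{hV-a_2\Lambda\alpha-a_3\beta\}\big).$$

For a small constant $c_1\in(0,1]$, we require

$$|h|\le c_1\rho_0,\qquad |a_1|\le c_1\rho_m,\qquad |a_2|,|a_3|\le c_1\rho_\eta,\qquad |a_4|\le c_1\rho_x.\tag{A.4}$$

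All three factors are then positive. Let $P=P_{\alpha,\beta}$ have density $F/\mathbb E_0F$ with respect to $P_0$.

Under $P_0$, the third factor has conditional mean one given $(V,X)$, and the second has conditional mean one given $X$. The three factors therefore tilt the laws of $X$, of $V$ given $X$, and of $(U,R)$ given $(V,X)$, respectively. In particular, $\mathbb E_P[V\mid X]=a_1Q\alpha$. Put

$$V_P=V-a_1Q\alpha,\qquad u=ha_1\alpha-a_2\Lambda\alpha-a_3\beta .$$

By (A.3),

$$\mathbb E_P[U\mid V,X]=hV_P+Qu,\qquad \mathbb E_P[R\mid V,X]=\gamma(hV_P+Qu).$$

Substitution in (2.1) gives $\mathbb E_P[\tilde D\mid\tilde Z,X]=\tilde r_P+\pi_PV_P$ and $\mathbb E_P[\tilde Y\mid\tilde Z,X]=\tilde l_P+\theta_P\pi_PV_P$, where

$$
\begin{gathered}
\pi_P=\pi_0+\gamma h,\qquad \theta_P=\theta(h):=\theta_0+\frac{h}{\pi_0+\gamma h},\qquad \tilde m_P=\tilde m_0+a_1Q\alpha,\\
\tilde r_P=\tilde r_0+Q(\pi_0a_1\alpha+\gamma u),\qquad \tilde l_P=\tilde l_0+\theta_0(\tilde r_P-\tilde r_0)+Qu .
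\end{gathered}
$$

Entry $t$ of $u$ is a bounded function of $X_t$, the same function for all $t$. So $P$ satisfies the model, and the columns of $\eta_P$ lie in $\mathcal F$. Almost surely,

$$
\begin{gathered}
|\tilde m_P-\tilde m_0|\le C'|a_1|,\qquad |\eta_P-\eta_0|\le C'(|a_1|+|a_2|+|a_3|),\\
|p_P/p_0-1|\le C'|a_4|,\qquad |dP/dP_0-1|\le C'(|h|+|a_1|+\dots+|a_4|).
\end{gathered}
$$

For small $c_1$, condition (A.4) thus implies that $P\in\mathcal N$ and $|\theta(h)-\theta_0|\ge c'|h|$.

**Step 3: Averaging over the signs.** Fix $W$, and let $\alpha,\beta$ be independent and uniform on $\{-1,1\}^T$. Averaging the product of the first and third factors of $F$ over $\beta$ gives

$$1+hS'V-S'(a_2\Lambda+a_3a_4\Sigma)\alpha .$$

Multiply by the second factor, average over $\alpha$, and use $V=\Sigma\Sigma^+V$. The result is

$$\bar F=1+S'\big\{(h-a_1a_3a_4)\Sigma-a_1a_2\Lambda\big\}\Sigma^+V.\tag{A.5}$$

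It is positive and has mean one by (A.3). Let $\bar P$ have density $\bar F$ with respect to $P_0$. We claim that for every event $\mathcal A$ of the sample,

$$\sup_{\alpha,\beta}P_{\alpha,\beta}^N(\mathcal A)\ge\bar P^N(\mathcal A),\tag{A.6}$$

where the supremum is over the two sign functions.

To prove this, partition the covariate space into dyadic cubes of side $2^{-\nu}$. Draw both sign functions to be constant on each cube, with all signs independent and uniform. Let $\mathbb E_\nu$ denote expectation over this draw.

The measure $\mu$ is atomless and $X$ has a density with respect to $\mu^T$. Hence the $NT$ covariate values in the sample are almost surely distinct, and for all large $\nu$ they lie in distinct cubes. For such $\nu$,

$$\mathbb E_\nu\prod_iF(W_i)=\prod_i\bar F(W_i).$$

With $N$ fixed, the products are bounded uniformly in $\nu$. Fubini's theorem and dominated convergence give

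$$\mathbb E_\nu\big[(\mathbb E_0F)^N\,P^N_{\alpha,\beta}(\mathcal A)\big]\longrightarrow\bar P^N(\mathcal A)\qquad(\nu\to\infty).$$

Taking $\mathcal A$ to be the whole space shows that $\mathbb E_\nu(\mathbb E_0F)^N\to1$. These two limits prove (A.6).

**Step 4: Lower bounds in (i).** We make three choices, each of which satisfies (A.4). Parameters not mentioned are zero.

1. Take $h=c_1N^{-1/2}$. Then $\bar F=1+hS'V$, and $\chi^2(\bar P^N,P_0^N)\le e^{C'c_1^2}-1\le1$ for small $c_1$.
2. Take $a_1=c_1\rho_m$, $a_3=c_1\rho_\eta$, $a_4=c_1\rho_x$ and $h=a_1a_3a_4$. Then $\bar F=1$ by (A.5).
3. If the instrument is white, take $a_1=c_1\rho_m$, $a_2=c_1\rho_\eta$ and $h=a_1a_2$. Since $S=QS$, $\Sigma^+=Q\Sigma^+$ and $\Sigma=Q\Lambda Q$, we again have $\bar F=1$.

In each case the total variation distance between $\bar P^N$ and $P_0^N$ is at most $1/2$. Given an estimator, let

$$\Delta=|\theta(h)-\theta_0|,\qquad \mathcal A=\{|\hat\theta-\theta(h)|\ge\Delta/2\}.$$

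If $P_0^N(\mathcal A^c)\ge1/4$, the risk at $P_0$ is at least $\Delta/8$. Otherwise $\bar P^N(\mathcal A)\ge1/4$, and by (A.6) the supremum of the risk over the laws $P_{\alpha,\beta}$ is at least $\Delta/8$.

The three choices therefore give lower bounds of order $N^{-1/2}$, of order $\rho_m\rho_\eta\rho_x$, and, in the white case, of order $\rho_m\rho_\eta$. This proves (i).

**Step 5: Lower bound in (ii).** For a fixed real $t$, take

$$h=t/\sqrt N,\qquad a_1=c_1\rho_m,\qquad a_2=h/a_1,\qquad a_3=a_4=0 .$$

Since $\sqrt N\rho_m\rho_\eta\to\infty$, condition (A.4) holds for all large $N$. With $S=\Omega^+U$, formula (A.5) becomes

$$\bar F=1+h\,V'A^\circ U .$$

The score $V'A^\circ U$ is bounded, has mean zero and has variance $\mathcal I^\circ$. The family $\bar P_h$ with these densities is therefore differentiable in quadratic mean at $h=0$, with information $\mathcal I^\circ$. The derivative of $\theta(h)$ at zero is $1/\pi_0$.

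For such a family, the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), applied with the loss $1\{|\cdot|>z\}$, states that every sequence of estimators satisfies

$$\sup_{\mathcal T}\ \liminf_{N\to\infty}\ \max_{t\in\mathcal T}\ \bar P^N_{t/\sqrt N}\Big(\sqrt N\,\big|\hat\theta-\theta(t/\sqrt N)\big|>z\Big)\ \ge\ 2\Phi\big(-z|\pi_0|\sqrt{\mathcal I^\circ}\big).$$

The supremum is over finite sets $\mathcal T\subset\mathbb R$. By (A.6), for all large $N$ each probability on the left is at most $\sup_{P\in\mathcal N}P(\sqrt N|\hat\theta-\theta_P|>z)$. Together with Step 1, this proves (ii). ∎
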